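# Exactly Optimal Monotone Rules under Strong Familywise Error Control for Multi-Arm Efficacy–Toxicity Screening in Concave Symmetric Planning Models

Claude

*Autonomous unpublished manuscript*

**Running head:** Optimal monotone screening rules

## Abstract

The strong familywise error rate of a monotone dose-screening rule can be verified at finitely many boundary configurations. Verification does not say which rule to use, and to our knowledge the most powerful monotone rule has been known exactly only for two hypotheses. We determine it for any number $K$ of independent arms under the following conditions. Each arm supplies an efficacy and a toxicity p-value, and error control at level $\alpha$ is required whatever their association. Power is evaluated in a continuous planning model that is symmetric in the arms and in the endpoints. If $F$ is the planning distribution function of an arm's larger p-value, $F^{K-1}$ must be strictly concave above a floor $b\ge0$. Competing rules retain a dose when its larger p-value is below $b$ and drop it when that value exceeds $\alpha$. They may borrow across arms, randomize, and treat arms unequally. For the expected number of promising doses retained, with a monotone posterior probability of being promising, an explicit backward recursion gives an optimal rule, which is nonrandomized. The dimension of the recursion does not grow with $K$. For the probability of retaining all promising doses, with inadmissible doses planned at the null boundary and $\alpha\le1/4$, a second recursion gives an optimal rule that uses dropped doses only through their number. Beta planning models allow $b=0$, whereas normal models need a positive floor when $K\ge3$. With binary endpoints, error control holds in finite samples, while optimality refers to the continuous planning model.

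## 1 Introduction

A randomized dose-optimization trial should keep the doses that are both effective and safe, while limiting the probability of keeping any other dose. Kojima, Sunami and Takeda (2026) studied designs in which the boundary applied to one dose depends on the number of doses still active, as proposed by Mulier et al. (2024). They showed that pathwise monotonicity reduces the strong familywise error rate (FWER) to a maximum over $3^K-1$ boundary configurations. Their decision tables were found by Monte Carlo search within a parametric family. In their numerical studies, active-count coupling helped mainly in retaining several promising doses together.

This leaves the design question open. The boundary argument applies to every monotone rule, including rules that use the other arms' data in full. One would like to know the best rule in this class, and whether it needs more from the dropped arms than their number. The difficulty is that the constraints interact. A dose can be retained only if every intersection hypothesis containing it is rejected, so the value of spending error in one boundary configuration depends on how error is spent in all the others.

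Existing optimality results cover parts of this problem, with one endpoint per hypothesis. Lehmann, Romano and Shaffer (2005) proved lexicographic maximin properties of stepwise procedures under a different and more restrictive notion of monotonicity. Rosset et al. (2022) characterized most powerful procedures by duality, and Dubey and Huo (2026) computed them for general $K$. In that formulation error is constrained only when the false hypotheses follow the planning alternative, and the solutions need not be monotone. Heller, Krieger and Rosset (2023) found the optimal monotone rule for two hypotheses, and Li and Dong (2026) solved a two-hypothesis minimax-regret problem. Karmakar, Heller and Rosset (2025) formulated the monotone problem for general $K$. They optimized the complete-null test with the other tests held fixed, and proposed a bottom-up heuristic for the full problem. To our knowledge, no exact description of the optimum has been available for $K\ge3$.

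We give one for every $K$, with two endpoints per arm, in symmetric planning models that satisfy a concavity condition above a floor. The argument has three steps. First, symmetrization reduces the $2K$ p-values to the ordered arm-level maxima. Second, we drop the requirement that a dose's threshold be monotone in the other doses' data, and solve the relaxed problem by examining doses from worst to best. Third, we show that concavity makes the solution monotone after all. The resulting rules differ between the two criteria. For the expected number of promising doses retained, the optimal rule uses the likelihood of the dropped doses, and no step-up rule is optimal if the floor is below $\alpha/2$. For joint retention, with inadmissible doses planned at the null boundary and $\alpha\le1/4$, the number of dropped doses suffices exactly.

Section 2 sets out the framework and states the two optimality theorems. Section 3 checks the concavity condition in beta and normal models and derives a bound for multistage designs. Section 4 writes out a three-dose rule, and Section 5 discusses the scope of the results.

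## 2 Methods

We define the rules and the planning model, reduce the problem to ordered arm-level p-values, and then treat the two criteria in turn. All proofs are in the Supplementary Material at the end of the paper.

### 2.1 Trial framework and decision rules

There are $K\ge2$ independent arms. Arm $k$ supplies p-values $p_{E,k}$ and $p_{T,k}$ for the hypotheses of insufficient efficacy and excessive toxicity. Write $p\in[0,1]^{2K}$ for the full vector, and put
$$P_k=\max(p_{E,k},p_{T,k}).$$
The values of $P_k$, ranked from worst to best, are $q_1\ge\dots\ge q_K$.

A *rule* is a measurable set $R(p,\omega)\subseteq\{1,\dots,K\}$ of retained doses, where $\omega$ is independent auxiliary randomness. It is *monotone* if $R(p,\omega)\subseteq R(p',\omega)$ whenever $p'\le p$ coordinatewise.

Power is measured under a planning model, in which $\eta_k\in\{0,1\}$ indicates that dose $k$ is promising.

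**Assumption 1.** The planning model satisfies the following conditions.

1. The triples $(\eta_k,p_{E,k},p_{T,k})$ are independent and identically distributed.
2. Their law is unchanged when the two p-values are exchanged.
3. $P_k$ has distribution function $F$ and a continuous positive density $f$ on $(0,1)$. The function $w(t)=\mathbb P(\eta_k=1\mid P_k=t)$ is continuous and positive there.

The two p-values may be dependent. Planning for all doses to be promising corresponds to $w\equiv1$. The criteria are promising-dose retention and conjunctive retention,
$$
W_{\rm ret}(R)=\mathbb E\sum_{k\in R}\eta_k,\qquad
W_{\rm con}(R)=\mathbb P\big(\{k:\eta_k=1\}\subseteq R\big).
$$

### 2.2 Strong familywise error and reduction to ordered p-values

Error control does not rely on the planning model. A *configuration* consists of independent arm laws and a set $\mathcal I_0$ of inadmissible doses. Each inadmissible dose has at least one p-value that is stochastically no smaller than a uniform variable $U$. Nothing else is assumed. Strong control at level $\alpha$ means that $\mathbb P(R\cap\mathcal I_0\ne\varnothing)\le\alpha$ for every configuration.

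On this scale the boundary states of Kojima et al. (2026) become
$$L_E=(U,0),\qquad L_T=(0,U),\qquad A=(0,0).$$
Every arm can be coupled to lie coordinatewise above a boundary state with the same null status. A monotone rule therefore attains its largest FWER at a configuration built from these states.

Fix $0<\alpha<1$, put $\alpha_i=1-(1-\alpha)^{1/i}$, and choose a floor $0\le b<\alpha_K$. Let $\mathcal M(\alpha,b)$ be the class of monotone rules with strong control at level $\alpha$ such that
$$
\{k:P_k<b\}\subseteq R\subseteq\{k:P_k\le\alpha\}. \tag{1}
$$
Let $\mathcal M^+(\alpha,b)$ be the larger class in which the second inclusion is not required.

The first inclusion is vacuous when $b=0$. The second is automatic for nonrandomized rules. For example, retaining dose $k$ at a point with $p_{E,k}>\alpha$ would give error above $\alpha$ when arm $k$ is $L_E$ and the other arms are $A$. Thus $\mathcal M(\alpha,0)$ contains every nonrandomized monotone rule with strong control.

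A *test sequence* $x=(x_1,\dots,x_K)$ consists of measurable, symmetric, nonincreasing functions $x_n:[0,1]^n\to\{0,1\}$. Its levels are $e_n(x)=\int x_n$. Its closure (Marcus, Peritz and Gabriel, 1976) is the rule
$$
C_x=\{k:\ x_{|S|}(P_S)=1\text{ for every }S\ni k\}.
$$

**Lemma 1.**

(a) The rule $C_x$ is monotone, and its FWER is at most $\max_n e_n(x)$.

(b) Under Assumption 1, for every $R\in\mathcal M^+(\alpha,b)$ there are test sequences $x^v$, $0<v<1$, such that
$$
\int_0^1e_n(x^v)\,dv\le\alpha\quad(n=1,\dots,K),\qquad
W(R)\le\int_0^1W(C_{x^v})\,dv
$$
for both $W=W_{\rm ret}$ and $W=W_{\rm con}$. Each $x_n^v$ equals one when some argument is below $b$. If $R\in\mathcal M(\alpha,b)$, we may also take $x_1^v(u)=1\{u\le\alpha\}$, and $x_n^v=0$ when all arguments exceed $\alpha$.

The proof is in Supplementary Section S1.1. For nonrandomized rules with one endpoint, the passage to closed testing is Proposition 2.2 of Karmakar et al. (2025).

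**Remark 1.** Endpoint symmetry is used only in Lemma 1(b). Without it, both theorems below remain true among rules that depend on $p$ only through $(P_1,\dots,P_K)$. In particular, they cover ordinary multiple testing with $K$ independent p-values.

### 2.3 Optimal rule for promising-dose retention

Fix $\lambda=(\lambda_2,\dots,\lambda_K)\in[0,\infty)^{K-1}$ and set $\lambda_1=0$. Write $y^+=\max(y,0)$ and use $0^0=1$. Throughout, $r=K-i$.

Starting from $M_{K+1}=0$, define for $i=K,\dots,1$
$$
B_i(t,\ell,a)=\frac{\ell aF(b)^r}{r!}+\int_b^t\big\{M_{i+1}^+(t,\ell,a,u)-M_{i+1}^+(t,\ell,0,u)\big\}\,du, \tag{2}
$$
$$
M_i(t,\ell,a,s)=B_i\big(s,\ell f(s),a+w(s)\big)+\int_s^tM_{i+1}^+\big(u,\ell f(u),0,s\big)\,du-\lambda_i . \tag{3}
$$
Here $b<s\le t\le1$, $s<1$, and $\ell,a\ge0$.

The function $M_i$ is the net value of letting a p-value $s$ pass at rank $i$. The argument $t$ is the preceding p-value and $\ell$ is the planning likelihood of the preceding doses. The argument $a$ is the reward from those preceding doses whose retention still depends on this decision.

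**The rule $R^\lambda$.** Put $\ell_i=\prod_{j\le i}f(q_j)$, with $f(1)=f(1-)$, and $a_0=0$. For $i=1,\dots,K$, rank $i$ *passes* if $q_i\le b$, or if
$$
b<q_i\le\alpha\quad\text{and}\quad M_j(q_{j-1},\ell_{j-1},a_{j-1},q_i)>0\ \text{ for all }j=2,\dots,i. \tag{4}
$$
Set $a_i=a_{i-1}+w(q_i)$ after a pass and $a_i=0$ after a failure. Retain the doses ranked after the last failure, or all doses if none fails. Once $q_i\le b$, all later ranks pass and no further updating is needed.

Whether rank $i$ passes depends only on $q_1,\dots,q_i$. Let $e_i(\lambda)$ be the probability that it passes when these are the ordered values of $i$ independent uniform variables. In particular, $e_1(\lambda)=\alpha$.

**Theorem 1.** Suppose that Assumption 1 holds, that $w$ is nonincreasing, and that
$$
fF^{K-2}\ \text{ is strictly decreasing on }(b,1), \tag{5}
$$
that is, $F^{K-1}$ is strictly concave there.

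(i) For every $\lambda$, the rule $R^\lambda$ is monotone. Its FWER is $e_i(\lambda)$ at every boundary configuration with $i$ inadmissible doses.

(ii) There is a $\lambda$ such that
$$
e_i(\lambda)\le\alpha,\qquad \lambda_i\{\alpha-e_i(\lambda)\}=0\qquad(i=2,\dots,K). \tag{6}
$$
The solutions of (6) are the minimizers of a convex function with partial derivatives $\{\alpha-e_i(\lambda)\}/i!$.

(iii) For any solution of (6), $R^\lambda$ maximizes $W_{\rm ret}$ over $\mathcal M(\alpha,b)$. Every other maximizer retains the same promising doses as $R^\lambda$, almost surely under the planning model.

(iv) If $fF^{K-1}$ is nonincreasing on $(b,1)$, the same rule maximizes $W_{\rm ret}$ over $\mathcal M^+(\alpha,b)$.

The proof is in Supplementary Sections S1.2–S1.4.

The optimum is thus specified by $K-1$ constants and by $K$ steps of a recursion on functions of at most four variables. For $K=2$ and $b=0$, condition (5) says only that $f$ is strictly decreasing, and $R^\lambda$ is the rule of Heller et al. (2023) applied to $P_1,P_2$.

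A *step-up rule* has constants $c_1\ge\dots\ge c_K$. With $d$ doses already dropped, it drops the worst remaining dose if its value exceeds $c_{d+1}$, and otherwise retains all remaining doses. This is active-count coupling applied repeatedly within one analysis.

**Corollary 1.** Under the conditions of Theorem 1 with $b<\alpha/2$, no step-up rule maximizes $W_{\rm ret}$ over $\mathcal M(\alpha,b)$.

The proof is in Supplementary Section S1.4.

### 2.4 Optimal rule for conjunctive retention

Now let each dose be promising with planning probability $\nu\in(0,1)$. Suppose that $P_k$ is uniform for an inadmissible dose, as it is when that dose is $L_E$ or $L_T$ with equal probability. If $g$ is the density of $P_k$ for a promising dose, then
$$
f=1-\nu+\nu g. \tag{7}
$$
Put $h=f/(1-\nu)$ and $H=F/(1-\nu)$. Positivity of $w$ gives $h>1$.

For $b<t\le\alpha$ and $a\ge1$, set $G_K(t,a)=a-1$. For $i=K-1,\dots,2$, set
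$$
G_i(t,a)=\frac{(a-1)H(b)^r}{r!}+\int_b^t\Big[\{G_{i+1}(u,ah(u))-\lambda_{i+1}\}^+-\{G_{i+1}(u,h(u))-\lambda_{i+1}\}^+\Big]du. \tag{8}
$$

**The rule $\widetilde R^\lambda$.** Put $a_0=1$. Rank 1 passes if $q_1\le\alpha$. Rank $i\ge2$ passes if $q_i\le b$, or if
$$b<q_i\le\alpha\quad\text{and}\quad G_i\big(q_i,a_{i-1}h(q_i)\big)>\lambda_i .$$
Set $a_i=a_{i-1}h(q_i)$ after a pass and $a_i=1$ after a failure. Retain the doses ranked after the last failure, or all doses if none fails.

A failure drops all doses examined so far and resets $a$ to one. From then on, the rule uses those doses only through their number.

**Theorem 2.** Suppose that Assumption 1 holds in the model (7), that $\alpha\le1/4$, and that $fF^{K-2}$ is strictly decreasing on $(b,\alpha]$. Then there is a $\lambda$ for which $\widetilde R^\lambda$ belongs to $\mathcal M(\alpha,b)$ and maximizes $W_{\rm con}$ over this class. Its FWER equals $\alpha$ at all $3^K-1$ boundary configurations that contain an inadmissible dose.

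**Corollary 2.** Under the conditions of Theorem 2, suppose also that $b<\alpha_{K+1}$ and
$$
h(\alpha)^2-h(\alpha)\ge h(\alpha_{K+1})-1 .
$$
Then the step-up rule of Rom (1990), whose constants give error exactly $\alpha$ for each number of uniform null p-values, maximizes $W_{\rm con}$ over $\mathcal M(\alpha,b)$.

The proofs are in Supplementary Section S1.5.

## 3 Evaluation in planning models

### 3.1 Design settings and the concavity condition

**Beta model.** Let all doses be promising, with $F(t)=t^\theta$. This arises, for example, from two independent $\mathrm{Beta}(\theta/2,1)$ p-values. Condition (5) holds with $b=0$ exactly when $\theta<1/(K-1)$. The value $\theta=0.1$ gives single-arm power $0.79$ at $\alpha=0.10$ and covers $K\le10$.

For conjunctive retention, take $K=3$, $\alpha=0.05$, $\nu=1/2$, $b=0$ and $g(t)=t^{-2/3}/3$. Then $(hH)'=1+4g/3-g^2$, which is negative on $(0,\alpha]$ because $g>2.45$ there. Moreover $h(\alpha)^2-h(\alpha)\approx8.49$ and $h(\alpha_4)-1\approx6.11$. By Corollary 2, Rom's rule is exactly optimal.

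**Normal model.** Let all doses be promising. Suppose the two favourably oriented test statistics are bivariate normal with common mean $\delta>0$, unit variances and correlation $\rho\in(-1,1]$. Write
$$z=\Phi^{-1}(1-t),\qquad y=\delta-z,\qquad c=\sqrt{(1-\rho)/(1+\rho)} .$$
Then $F(t)=\Psi(y)$, where $\Psi$ is the distribution function with density $2\varphi(y)\Phi(cy)$, and $f(t)=2e^{\delta z-\delta^2/2}\Phi(cy)$. Hence
$$
\frac{d}{dz}\log(fF^{K-2})=\delta-c\,\frac{\varphi(cy)}{\Phi(cy)}-(K-2)\frac{\Psi'(y)}{\Psi(y)} .
$$
The functions $\Phi$ and $\Psi$ are strictly log-concave, so (5) holds whenever this expression is nonnegative at $t=b$. For $\rho=0$ the requirement is $\delta\ge(2K-3)\varphi(y)/\Phi(y)$. For $\rho=1$, the single-endpoint case, it is $\delta\ge(K-2)\varphi(y)/\Phi(y)$.

**Table 1.** Floors $b$ that suffice for condition (5) when $\delta=3$.

| $K$ | One endpoint ($\rho=1$) | Independent endpoints ($\rho=0$) | Upper limit $\alpha_K$ at $\alpha=0.10$ |
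|---|---|---|---|
| 3 | $1.1\times10^{-8}$ | $4.9\times10^{-4}$ | 0.0345 |
| 4 | $4.0\times10^{-5}$ | $4.1\times10^{-3}$ | 0.0260 |
| 5 | $4.9\times10^{-4}$ | $1.1\times10^{-2}$ | 0.0209 |

The cost of the floor is controlled. Adding $\{k:P_k<b\}$ to any rule raises its FWER by at most $Kb$. So if $Kb<\alpha$, the optimum in $\mathcal M(\alpha,b)$ is at least as powerful as every nonrandomized monotone rule of level $\alpha-Kb$, with or without a floor.

### 3.2 A bound for multistage designs

Suppose patient outcomes are independent and bivariate normal with a known common covariance matrix, and that each arm has at most $N$ patients. Call a design *pathwise monotone* if improving the complete array of potential outcomes never removes a dose from the retained set. Lemma 1 of Kojima et al. (2026) establishes the binary form of this property for their active-count-coupled tables.

**Corollary 3.** Consider the normal planning model of Section 3.1, with statistics based on $N$ patients per arm. Suppose that $Kb<\alpha$ and that $fF^{K-1}$ is nonincreasing on $(b,1)$. Let $\lambda$ solve (6). Every pathwise monotone design with FWER at most $\alpha-Kb$ for all mean vectors has promising-dose retention at most $W_{\rm ret}(R^\lambda)$, whatever its number of stages or its form of borrowing.

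The proof is in Supplementary Section S1.6.

## 4 Three-dose illustration

Take $K=3$, $b=0$, $w\equiv1$ and $F(t)=t^\theta$ with $\theta<1/2$. The recursion then has a closed form. Put
$$
J(y;l,u)=\int_l^u\{yf(v)-\lambda_3\}^+dv=y(v_*^\theta-l^\theta)-\lambda_3(v_*-l),
$$
where $v_*$ is $(\theta y/\lambda_3)^{1/(1-\theta)}$ truncated to $[l,u]$, and $v_*=u$ if $\lambda_3=0$. For $s\le t$, let $y=f(t)f(s)$ and define
$$
T(t,s)=J\big((2+1\{t\le\alpha\})y;0,s\big)-J(y;0,s)+J(y;s,t).
$$
Then $M_2=T-\lambda_2$. The optimal rule first finds a provisional number $m$ of doses:

- $m=3$ if $q_1\le\alpha$ and $T(q_1,q_2)>\lambda_2$;
- $m=2$ if $q_2\le\alpha<q_1$ and $T(q_1,q_2)>\lambda_2$;
- otherwise $m=1$ if $q_3\le\alpha$ and $T(q_1,q_3)>\lambda_2$;
- otherwise $m=0$.

It retains the best $m$ doses if $m\,f(q_1)f(q_2)f(q_3)>\lambda_3$, and none otherwise. The pairwise statistic $T$ depends on $\lambda_3$, so it anticipates the complete-null test. The bottom-up construction of Karmakar et al. (2025) instead fixes each lower-order test before considering the higher-order ones.

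With binary endpoints and reference rates $\phi_E,\phi_T$, the rule can be applied to the tail probabilities $\mathbb P\{\mathrm{Bin}(N,\phi_E)\ge x_E\}$ and $\mathbb P\{\mathrm{Bin}(N,\phi_T)\le x_T\}$. Strong control then holds for every $N$ and every four-category outcome distribution. A dose may also be dropped at an interim analysis for any reason, provided its missing outcomes are completed as nonresponses with toxicity. This can only increase its p-values, so monotonicity preserves error control.

## 5 Discussion

Finite-boundary reduction was introduced as a way to verify a given rule. It also makes the optimal rule accessible. Under symmetry and concavity, an optimization over monotone functions of $2K$ variables becomes a recursion of fixed dimension and a convex calibration of $K-1$ constants.

The two solutions clarify the role of the active count. For conjunctive retention, only outcomes in which every dropped dose is inadmissible contribute to the criterion. In model (7) the p-values of those doses are uniform, so only their number matters. For promising-dose retention, a dropped dose may be a promising dose that narrowly failed. Its data then indicate where error is best spent.

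The problem is not solved for all planning models. Condition (5) typically fails near one when inadmissible doses have substantial planning probability, although Theorem 2 needs concavity only up to $\alpha$. The upper bound (S4) below remains valid without concavity, but we do not claim that it is attained. Normal models with $K\ge3$ require a positive floor. Exact optimality for discrete p-values, unrestricted rules under unequal endpoint effects, a shared control, and the optimal choice of interim dropping rules remain open. We report no simulations, so the size of the gain over existing rules in a given trial still has to be computed.

## Supplementary material

### S1.1 Proof of Lemma 1

(a) Monotonicity is immediate. An error requires $x_{|\mathcal I_0|}(P_{\mathcal I_0})=1$. The arguments are independent and stochastically no smaller than uniform, so this event has probability at most $e_{|\mathcal I_0|}(x)$.

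(b) Let $\sigma$ be uniform on the finite group generated by permuting arms and by exchanging the two endpoints within any one arm. Put $\bar R(p)=\sigma^{-1}R(\sigma p,\omega)$, where $\sigma$ acts on sets of doses through its arm permutation. The randomized rule $\bar R$ is equivariant in distribution and lies in the same class as $R$. By Assumption 1 it has the same value under both criteria. In the rest of this proof, probabilities refer to $(\omega,\sigma)$.

For $u\in[0,1]^n$, let $p^u$ assign $(u_k,0)$ to each arm $k\le n$ and $(0,0)$ to the other arms. Define
$$\psi_n(u)=\mathbb P\big(\bar R(p^u)\cap\{1,\dots,n\}\neq\varnothing\big).$$
This function is symmetric and nonincreasing. Strong control gives $\int\psi_n\le\alpha$.

Fix $p$ and a nonempty set $S$. Replace by zero the smaller p-value of each arm in $S$, and both p-values of every other arm. Monotonicity and equivariance give
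$$\mathbb P(\bar R(p)\cap S\ne\varnothing)\le\psi_{|S|}(P_S).$$
Put $x_n^v=1\{\psi_n>v\}$, a level-set decomposition that Li and Dong (2026) also use for two hypotheses. For every nonempty set $I$ of doses,
$$
\mathbb P(I\subseteq\bar R(p))\le\min_{S\cap I\ne\varnothing}\psi_{|S|}(P_S)=\int_0^11\{I\subseteq C_{x^v}(p)\}\,dv. \tag{S1}
$$
Taking $I=\{k\}$ gives the inequality for $W_{\rm ret}$. Taking $I$ to be the set of promising doses gives it for $W_{\rm con}$. Also $\int_0^1e_n(x^v)\,dv=\int\psi_n\le\alpha$.

The remaining properties follow from (1). When $R\in\mathcal M(\alpha,b)$, enlarging $x_1^v$ to $1\{u\le\alpha\}$ only enlarges the closure. ∎

### S1.2 An exact decomposition of the Lagrangian

This section does not use concavity.

**Threshold schemes.** Put $q_0=\tau_0=1$. A *threshold scheme* consists of measurable functions $\tau_i(q_1,\dots,q_{i-1})$ with
$$
\min(b,q_{i-1})\le\tau_i\le\kappa_i:=\min(\tau_{i-1},q_{i-1}).
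$$
Rank $i$ passes if $q_i<\tau_i$, and the doses after the last failure are retained. Let $e_i(\tau)$ be the probability that rank $i$ passes for $i$ ordered uniforms. The thresholds need not be monotone in their arguments. The constraint $\tau_i\le\tau_{i-1}$ is the consonance condition of Zehetmayer, Koenig and Posch (2024). Evaluating a symmetric closed test along the ordered p-values is a known shortcut (Dobriban, 2020).

Given a test sequence $x$ from Lemma 1(b), define
$$\bar\tau_i=\sup\{s:x_i(q_1,\dots,q_{i-1},s)=1\},\qquad \tau_i=\min(\bar\tau_i,\kappa_i),$$
with $\sup\varnothing=0$. This is a threshold scheme, and $e_i(\tau)\le e_i(x)$.

If the dose of rank $n$ lies in $C_x$, then $q_n\le\bar\tau_j$ for $j\le n$ and $q_j\le\bar\tau_j$ for $j\ge n$. Hence $q_i\le\tau_i$ for all $i\ge n$. Outside a null set, the scheme therefore retains every dose in $C_x$.

Define $\ell_i$ and $a_i$ for a scheme as in Section 2.3. Its Lagrangian is
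$$
\mathcal L_\lambda(\tau)=\frac{W_{\rm ret}(\tau)}{K!}-\sum_{i}\frac{\lambda_ie_i(\tau)}{i!}
=\int_{q_1>\dots>q_K}\ell_Ka_K-\sum_i\lambda_i\int_{q_1>\dots>q_i}1\{q_i<\tau_i\}.
$$

**Bounds.** Backward induction in (2)–(3) shows that $B_i(t,\ell,\cdot)$ vanishes at zero, is nondecreasing, and has Lipschitz constant at most $\ell F(t)^r/r!$. It also gives
$$
0\le M_i(t,\ell,a,s)+\lambda_i\le\ell f(s)(a+1)F(t)^r/r!. \tag{S2}
$$
All integrals below are therefore finite. By dominated convergence, $M_i$ is continuous in its arguments and in $\lambda$.

**Lemma S1.** For $q_{i-1}>b$, put
$$
d_i=\int_b^{\kappa_i}M_i^+(q_{i-1},\ell_{i-1},a_{i-1},s)\,ds-\int_b^{\tau_i}M_i(q_{i-1},\ell_{i-1},a_{i-1},s)\,ds\ \ge0 .
$$
There is a number $Y(\lambda)$ such that every threshold scheme satisfies
$$
\mathcal L_\lambda(\tau)=Y(\lambda)+\int_b^{\tau_1}M_1(1,1,0,s)\,ds-\sum_{i=2}^K\int_{q_1>\dots>q_{i-1}>b}d_i . \tag{S3}
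$$

*Proof.* Fix $q_1,\dots,q_{i-1}$ with $t=q_{i-1}>b$, and write $\ell=\ell_{i-1}$ and $a=a_{i-1}$. Let $Z_i$ be the reward minus the penalties of ranks $i,\dots,K$, integrated over the later coordinates. Thus $Z_1=\mathcal L_\lambda(\tau)$ and $Z_{K+1}=\ell_Ka_K$.

When $q_i<b$, all remaining ranks pass. This part of $Z_i$ equals $\ell aF(b)^{r+1}/(r+1)!+y_i(\ell)$, where $y_i$ is affine and does not depend on $t$, $a$ or the scheme. Hence
$$
Z_i=\frac{\ell aF(b)^{r+1}}{(r+1)!}+y_i(\ell)-\lambda_i(\tau_i-b)+\int_b^tZ_{i+1}\,dq_i .
$$
Define $Y_{K+1}=0$ and $Y_i(t,\ell)=y_i(\ell)+\int_b^tY_{i+1}(u,\ell f(u))\,du$, and put
$$
V_i(t,\ell,a,\kappa)=Y_i(t,\ell)+\frac{\ell aF(b)^{r+1}}{(r+1)!}+\int_b^\kappa M_i^+(t,\ell,a,s)\,ds .
$$
Then $V_{K+1}=\ell a=Z_{K+1}$. Equation (2) says that $B_i(u,\ell,c)=V_{i+1}(u,\ell,c,u)-V_{i+1}(u,\ell,0,u)$.

If $q_i=u$ passes, the next arguments of $V_{i+1}$ are $(u,\ell f(u),a+w(u),u)$. If it fails, they are $(u,\ell f(u),0,\tau_i)$. Along the scheme we therefore have
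$$
\int_b^tV_{i+1}\,dq_i=\int_b^{\tau_i}B_i\big(u,\ell f(u),a+w(u)\big)\,du+\int_b^tV_{i+1}\big(u,\ell f(u),0,\min(u,\tau_i)\big)\,du .
$$
By Fubini's theorem, the last integral equals
$$
\int_b^tY_{i+1}(u,\ell f(u))\,du+\int_b^{\tau_i}\!\int_s^tM_{i+1}^+(u,\ell f(u),0,s)\,du\,ds .
$$
Substituting (3) gives
$$V_i(t,\ell,a,\kappa_i)-Z_i=d_i+\int_b^t(V_{i+1}-Z_{i+1})\,dq_i .$$
Iteration proves (S3) with $Y(\lambda)=Y_1(1,1)$. ∎

Define
$$
D(\lambda)=Y(\lambda)+\int_b^\alpha M_1(1,1,0,s)\,ds+\alpha\sum_{i=2}^K\frac{\lambda_i}{i!}.
$$
For $R\in\mathcal M(\alpha,b)$, let $\tau^v$ be the scheme obtained from $x^v$, so that $\tau_1^v=\alpha$. Lemmas 1 and S1 give, for every $\lambda$,
$$
\frac{W_{\rm ret}(R)}{K!}\le\int_0^1\mathcal L_\lambda(\tau^v)\,dv+\alpha\sum_{i=2}^K\frac{\lambda_i}{i!}\le D(\lambda). \tag{S4}
$$

### S1.3 Monotonicity of the recursion

Assume the conditions of Theorem 1. By (5), $fF^j$ is strictly decreasing on $(b,1)$ for $0\le j\le K-2$.

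**Lemma S2.** Let $2\le i\le K$, $\ell>0$ and $b<s\le t<1$.

(a) We have
$$B_i(t,\ell,a)=\frac{\ell F(t)^r}{r!}\int_0^a\pi_i(t,\ell,c)\,dc,\qquad 0<\pi_i\le1 .$$
The function $\pi_i$ is nondecreasing in $\ell$ and $c$, and $t\mapsto\pi_i(t,\ell f(t),c)$ is nonincreasing.

(b) The normalized value
$$z_i(t,\ell,a,s)=\frac{r!\,\{M_i(t,\ell,a,s)+\lambda_i\}}{\ell f(s)F(t)^r}$$
is positive, nondecreasing in $\ell$ and $a$, and nonincreasing in $t$.

(c) $M_i$ is nondecreasing in $\ell$ and $a$, and strictly decreasing in $s$. The map $t\mapsto M_i(t,\ell f(t),a,s)$ is strictly decreasing.

Part (a), apart from strict positivity, also holds for $i=1$.

*Proof.* For $i=K$ we have $\pi_K=1$, $z_K=a+w(s)$ and $M_K=\ell f(s)\{a+w(s)\}-\lambda_K$, so all claims hold.

Let $i<K$ and assume the claims for $i+1$. Put $U_t=F^{-1}\{F(t)U^{1/r}\}$, with $U$ uniform. This variable increases with $t$ and has distribution function $\{F(u)/F(t)\}^r$ on $[0,t]$.

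*Part (a).* In $M_{i+1}$, the argument $a$ enters only through $B_{i+1}$. Differentiating the Lipschitz function (2) in $a$ gives the representation with $\pi_i(t,\ell,c)=\mathbb E\,\zeta(U_t)$, where
$$
\zeta(u)=\begin{cases}1,&u\le b,\\ 1\{M_{i+1}(t,\ell,c,u)>0\}\,\pi_{i+1}\big(u,\ell f(u),c+w(u)\big),&u>b.\end{cases}
$$
By induction, $\zeta$ lies in $[0,1]$, is nonincreasing in $u$, and is nondecreasing in $\ell$ and $c$. After $\ell$ is replaced by $\ell f(t)$, it is also nonincreasing in $t\ge u$. Since $U_t$ increases with $t$, the stated monotonicity of $\pi_i$ follows.

Positivity is clear if $b>0$. If $b=0$ and $i\ge2$, then $r-1<K-2$, so (5) implies $f(u)F(u)^{r-1}\to\infty$ as $u\downarrow0$. The integral $\int_0^{w(u)}\pi_{i+1}(u,\ell f(u),c)\,dc$ is positive and nonincreasing in $u$. Thus $B_{i+1}(u,\ell f(u),w(u))\to\infty$, and $\zeta>0$ near zero.

*Part (b).* Fix $s$ and put $\ell'=\ell f(s)$. By (3), $z_i(t,\ell,a,s)=\mathbb E\,\chi(U_t)$, where
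$$
\chi(u)=\begin{cases}
\displaystyle\chi_0:=\int_0^{a+w(s)}\pi_i(s,\ell',c)\,dc,&u\le s,\\[3mm]
\displaystyle\Big[z_{i+1}(u,\ell f(u),0,s)-\frac{\lambda_{i+1}(r-1)!}{\ell'f(u)F(u)^{r-1}}\Big]^+,&u>s.
\end{cases}
$$
The function $\chi$ does not depend on $t$ and is nondecreasing in $\ell$ and $a$. By part (a), $\chi_0>0$. By induction and (5), $\chi$ is nonincreasing on $u>s$. It remains to show that it does not jump upward at $s$.

For $b<u\le s$, define
$$
\xi(u)=\Big[\int_0^{w(s)}\pi_{i+1}(u,\ell'f(u),c)\,dc-\frac{\lambda_{i+1}(r-1)!}{\ell'f(u)F(u)^{r-1}}\Big]^+ .
$$
This function is nonincreasing and at most $w(s)$. For $u>s$,
$$z_{i+1}(u,\ell f(u),0,s)\le z_{i+1}(s,\ell',0,s)=\int_0^{w(s)}\pi_{i+1}(s,\ell'f(s),c)\,dc,$$
so $\chi(u)\le\xi(s)$. We now show that $\chi_0\ge\xi(s)$.

For $b<u\le s$, write
$$X_1=M_{i+1}(s,\ell',w(s),u),\qquad X_0=M_{i+1}(s,\ell',0,u),\qquad \beta=B_{i+1}(u,\ell'f(u),w(s)).$$
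By part (a) for $i+1$, the function $B_{i+1}$ is convex in its last argument and vanishes at zero. Hence $X_1-X_0\ge\beta$. Equation (3) also gives $X_1\ge\beta-\lambda_{i+1}$. Therefore
$$
X_1^+-X_0^+=\min(X_1-X_0,\,X_1^+)\ge(\beta-\lambda_{i+1})^+=\frac{\ell'f(u)F(u)^{r-1}}{(r-1)!}\,\xi(u).
$$
Inserting this into (2) and using $\xi(u)\ge\xi(s)$, we obtain
$$
B_i(s,\ell',w(s))\ge\frac{\ell'}{r!}\Big[w(s)F(b)^r+\xi(s)\{F(s)^r-F(b)^r\}\Big]\ge\frac{\ell'F(s)^r}{r!}\,\xi(s).
$$
By part (a), $\chi_0\ge\xi(s)$. Thus $\chi$ is nonincreasing, and $z_i$ is nonincreasing in $t$.

*Part (c).* The first term of (3) is
$$\frac{\ell f(s)F(s)^r}{r!}\int_0^{a+w(s)}\pi_i(s,\ell f(s),c)\,dc .$$
It is strictly decreasing in $s$ by part (a) and (5). The second term is nonincreasing in $s$ by induction. Finally,
$$
M_i(t,\ell f(t),a,s)+\lambda_i=\frac{\ell f(s)}{r!}\,f(t)F(t)^r\,z_i(t,\ell f(t),a,s),
$$
so the remaining claims follow from part (b) and (5). ∎

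### S1.4 Proofs of Theorem 1 and Corollary 1

**Part (i).** Let $x_i(q_1,\dots,q_i)$ indicate that rank $i$ passes, and extend $x_i$ symmetrically to $[0,1]^i$. We show by induction that $x_i$ is nonincreasing.

Let $q'\le q$ be ordered vectors, and suppose rank $i$ passes at $q$. If $q'_i\le b$, it passes at $q'$. Otherwise $a'_j\ge a_j$ for $j<i$, because earlier passes are preserved and $w$ is nonincreasing. In each inequality (4), make three changes in turn:

1. decrease $q_i$ to $q_i'$;
2. decrease $q_{j-1}$ to $q'_{j-1}$, including in its factor of $\ell_{j-1}$;
3. increase $\ell_{j-2}$ and $a_{j-1}$ to their values at $q'$.

By Lemma S2(c), each change preserves the inequality. The case $q_1=1$ follows by continuity if $f(1)>0$. If $f(1)=0$ and $q_1=1$, then (S2) shows that only values at most $b$ pass at $q$. Thus $x$ is a test sequence.

We next show that $R^\lambda=C_x$. Taking $S$ to be the $i$ worst doses, for each $i$, gives $C_x\subseteq R^\lambda$. Conversely, let the dose of rank $n$ be retained, and let $S$ contain it, with $|S|=i$.

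- If $i\ge n$, the ordered values of $P_S$ are at most $(q_1,\dots,q_i)$, where $x_i=1$.
- If $i<n$, they are at most $(q_1,\dots,q_{i-1},q_n)$, where $x_i=1$ because rank $n$ passes.

Hence $R^\lambda=C_x$, which is monotone and does not depend on how ties are ranked. At a boundary configuration with $i$ inadmissible doses, the last $K-i$ values are zero and pass. An error then occurs exactly when rank $i$ passes.

**Part (ii).** By Lemma S2(c), $R^\lambda$ agrees almost everywhere with a threshold scheme $\tau^\lambda$ having $\tau_1=\alpha$ and $d_i=0$ for all $i\ge2$. By (S3),
$$
D(\lambda)=\max_{\tau:\ \tau_1=\alpha}\Big\{\frac{W_{\rm ret}(\tau)}{K!}+\sum_{i=2}^K\frac{\lambda_i\{\alpha-e_i(\tau)\}}{i!}\Big\}, \tag{S5}
$$
and $\tau^\lambda$ attains the maximum. Thus $D$ is convex, and the vector with entries $\{\alpha-e_i(\lambda)\}/i!$ is a subgradient.

The scheme with $\tau_i=\min(b,q_{i-1})$ for $i\ge2$ has levels $1-(1-b)^i<\alpha$. Hence $D(\lambda)\to\infty$ as $|\lambda|\to\infty$.

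For fixed $\lambda$ and $q_1,\dots,q_{i-1}$, each $M_j$ in (4) vanishes for at most one value of $q_i$. By continuity in $\lambda$ and induction on the rank, the decisions at almost every $q$ are locally constant in $\lambda$. Dominated convergence shows that $e_i(\lambda)$ is continuous.

A convex function with a continuous selection of subgradients is differentiable, with one-sided derivatives on the boundary. So $D$ attains its minimum, and its first-order conditions on $[0,\infty)^{K-1}$ are exactly (6).

**Part (iii).** Under (6), part (i) and Lemma 1(a) give $R^\lambda\in\mathcal M(\alpha,b)$. Equation (S5) gives $W_{\rm ret}(R^\lambda)/K!=D(\lambda)$. Optimality follows from (S4).

If $R$ is also optimal, equality holds in (S4). For almost every $v$, the terms $d_i$ of $\tau^v$ with $i\ge2$ then vanish almost everywhere. Since $M_i$ is strictly decreasing in $s$, only one threshold gives $d_i=0$ for given $(q_{i-1},\ell_{i-1},a_{i-1},\kappa_i)$. Induction on $i$ shows that $\tau^v=\tau^\lambda$ almost everywhere.

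By (S1), $\bar R\subseteq R^\lambda$ almost surely. The identity has positive probability in the symmetrization, so $R\subseteq R^\lambda$ almost surely. Equality of $W_{\rm ret}$ now forces the two rules to retain the same promising doses.

**Part (iv).** If $fF^{K-1}$ is nonincreasing, the argument for Lemma S2(c) shows that $M_1(1,1,0,s)$ is nonincreasing in $s$. It is nonnegative by (S2). Hence $\tau_1\mapsto\int_b^{\tau_1}M_1(1,1,0,s)\,ds$ is concave and nondecreasing. For $R\in\mathcal M^+(\alpha,b)$ we have $\int_0^1\tau_1^v\,dv\le\alpha$. Jensen's inequality and (S3) therefore give (S4) again. ∎

**Proof of Corollary 1.** Suppose a step-up rule is optimal. Strong control gives $c_2\le\alpha_2<\alpha$. Its schemes have $\tau_2^v(t)=c_2$ for $t>\alpha$. By the proof of part (iii), $\tau_2^\lambda(t)=c_2$ for almost every $t>\alpha$.

If $\lambda_2=0$, Lemma S2(b) would give $\tau_2^\lambda(t)=\alpha$ for these $t$. Thus $\lambda_2>0$, and $e_2(\lambda)=\alpha$ by (6). If $c_2=b$, then $e_2(\lambda)\le\alpha^2+2b(1-\alpha)<\alpha$. So $b<c_2<\alpha$.

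Continuity now gives $M_2(t,f(t),0,c_2)=0$ for almost every $t>\alpha$. This contradicts the strict monotonicity in Lemma S2(c). ∎

### S1.5 Proofs of Theorem 2 and Corollary 2

For a rule that depends only on $(P_1,\dots,P_K)$, model (7) gives
$$W_{\rm con}(R)=(1-\nu)^K\int_{[0,1]^K}\prod_{k\in R}h(P_k)\,dP .$$

**Relaxation.** Consider all measurable pass indicators $x_i(q_1,\dots,q_i)$ such that $x_1=1\{q_1\le\alpha\}$, $x_i=1$ when $q_i<b$, and $x_i=0$ when $q_i>\alpha$. Retain the doses after the last failure. Every test sequence in Lemma 1(b) for $\mathcal M(\alpha,b)$ is of this form, and its closure is contained in this retained set. With $a_i$ as in Section 2.4, we maximize
$$
\int_{q_1>\dots>q_K}a_K-\sum_{i=2}^K\frac{\lambda_ie_i(x)}{i!}. \tag{S6}
$$

Let $V_i(t,a)$ be the optimal continuation value after rank $i$, given $q_i=t$ and $a_i=a$. Then $V_K(t,a)=a$, and $V_i(t,a)$ is the integral over $u\in(0,t)$ of

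- $V_{i+1}(u,ah(u))-\lambda_{i+1}$ when $u<b$;
- $V_{i+1}(u,1)$ when $u>\alpha$;
- the larger of these two expressions otherwise.

It follows by induction that $V_i(t,a)-V_i(t,1)=G_i(t,a)$ for $i\ge2$ and $b<t\le\alpha$. Hence the pass indicators of $\widetilde R^\lambda$ maximize (S6).

**Monotonicity.** We claim that, for $i\ge2$,
$$G_i(t,a)=\frac{H(t)^r}{r!}\int_1^a\tilde\pi_i(t,c)\,dc,$$
where $0<\tilde\pi_i\le1$ is nonincreasing in $t$ and nondecreasing in $c$. The claim implies that
$$
G_i(u,ah(u))=\frac{h(u)H(u)^r}{r!}\int_{1/h(u)}^a\tilde\pi_i(u,ch(u))\,dc \tag{S7}
$$
is positive, strictly decreasing in $u$, and nondecreasing in $a\ge1$.

The claim holds for $i=K$ with $\tilde\pi_K=1$. For $i<K$, differentiating (8) gives $\tilde\pi_i(t,c)=\mathbb E\,\tilde\zeta(U_t)$, with $U_t$ as in Section S1.3. Here $\tilde\zeta(u)=1$ for $u\le b$, and
$$\tilde\zeta(u)=1\{G_{i+1}(u,ch(u))>\lambda_{i+1}\}\,\tilde\pi_{i+1}(u,ch(u))\qquad(u>b).$$
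By induction, $\tilde\zeta$ is nonincreasing in $u$ and nondecreasing in $c$. It is positive near zero. When $b=0$, this follows from (S7) for $i+1$, because $hH^{r-1}\to\infty$ at zero. The claim follows.

By (S7) and induction on the rank, improving $q$ preserves passes and cannot decrease $a_i$. The pass indicators therefore form a test sequence $x$.

**Calibration.** The functions $G_i$ are continuous in $\lambda$, and (S7) shows that ties have probability zero. The proof of Theorem 1(ii) therefore applies to (S6). It gives a $\lambda$ for which the levels $e_i$ of $x$ satisfy (6). Fix this $\lambda$. Averaging (S6) over the sequences in Lemma 1(b) gives
$$W_{\rm con}(R)\le W_{\rm con}(\widetilde R^\lambda)\qquad\text{for all }R\in\mathcal M(\alpha,b).$$
It remains to prove that $\widetilde R^\lambda$ belongs to this class.

**Ordering of the starting thresholds.** Put $c_1=\alpha$ and, for $i\ge2$,
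$$c_i=\sup\big(\{b\}\cup\{u\in(b,\alpha]:G_i(u,h(u))>\lambda_i\}\big).$$
Rank $i$ passes whenever $q_i<c_i$, and a run of passes can start at rank $j$ only if $q_j\le c_j$.

The first fact gives $1-(1-c_i)^i\le e_i\le\alpha$, so $c_i\le\alpha_i$. For $i\ge2$ we thus have $c_i<\alpha$. Positivity of (S7) then forces $\lambda_i>0$. Hence $e_i=\alpha$ for every $i$.

We show that $c_i>\alpha_{i+1}$. This plays the role that the theorem of Dalal and Mallows (1992) plays for exact step-up constants. The case $i=1$ is clear. Suppose $i\ge2$ and $c_i\le\alpha_{i+1}$. For $i$ ordered uniforms,
$$e_i\le\mathbb P\big(q_i\le\alpha_{i+1}\ \text{ or }\ q_j\le\alpha_j\text{ for some }j<i\big).$$
Put $n=i+1$ and $\gamma=-\log(1-\alpha)<0.3$. The map $u\mapsto-\log(1-u)$ turns uniforms into standard exponentials and sends $\alpha_j$ to $\gamma/j$. All $i$ exponentials exceed $\gamma/n$ with probability $e^{-\gamma i/n}$. Given this, their excesses are independent standard exponentials.

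The event $q_j\le\alpha_j$ then requires $m=n-j$ excesses to be at most $\gamma m/(nj)$. Since $\binom im=\binom{m+j-1}{m}\le j^m$, the conditional probability $\varepsilon$ that this occurs for some $j<i$ satisfies
$$
\varepsilon\le\sum_{m=2}^{n-1}\Big(\frac{\gamma m}{n}\Big)^m\le\frac{2}{3n}\sum_{m\ge2}m\gamma^m=\frac{2\gamma}{3n}\big\{(1-\gamma)^{-2}-1\big\}<\frac{0.7\gamma}{n}<1-e^{-\gamma/n}.
$$
The second inequality uses $(m/n)^{m-1}\le\{m/(m+1)\}^{m-1}\le2/3$. Therefore
$$1-e_i\ge e^{-\gamma i/n}(1-\varepsilon)>e^{-\gamma}=1-\alpha,$$
a contradiction. Thus $\alpha_{i+1}<c_i\le\alpha_i$, and in particular $c_1>\dots>c_K$.

**Validity.** As before, $C_x\subseteq\widetilde R^\lambda$. Conversely, suppose the retained run starts at rank $j$, and let $S$ contain a retained dose, with $|S|=i$.

- If $i\ge j$, then $x_i(P_S)\ge x_i(q_1,\dots,q_i)=1$.
- If $i<j$, then $\min_{k\in S}P_k\le q_j\le c_j<c_i$, so $x_i(P_S)=1$.

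Hence $\widetilde R^\lambda=C_x\in\mathcal M(\alpha,b)$. Its FWER at a boundary configuration with $i$ inadmissible doses is $e_i=\alpha$. ∎

**Proof of Corollary 2.** For $i\ge2$, choose $u\in(\alpha_{i+1},c_i)$. Then $u>\alpha_{K+1}>b$, and
$$
\lambda_i<G_i(u,h(u))\le\{h(\alpha_{K+1})-1\}\,H(\alpha)^r/r! .
$$
Suppose that $\tilde\pi_i(t,c)=1$ for all $t\in(b,\alpha]$ and $c\ge h(\alpha)$, as is true for $i=K$. By (S7), for $b<u\le\alpha$ and $a\ge h(\alpha)$,
$$
G_i(u,ah(u))\ge G_i(\alpha,h(\alpha)^2)\ge\{h(\alpha)^2-h(\alpha)\}\,H(\alpha)^r/r!>\lambda_i .
$$
If $i\ge3$, this gives $\tilde\pi_{i-1}(t,c)=1$ for $c\ge h(\alpha)$, so the induction continues.

After any pass at a value above $b$ we have $a\ge h(\alpha)$, so every later rank passes. Outside a null set, $\widetilde R^\lambda$ is therefore the step-up rule with constants $c_i$. All its levels equal $\alpha$, and these equations define Rom's constants. ∎

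### S1.6 Proof of Corollary 3

Write the complete outcome array as its within-arm sample means plus residuals $\omega$. The residuals are independent of the sample means, and their law does not depend on the true means. For fixed $\omega$, a pathwise monotone design is a monotone function of $p\in(0,1)^{2K}$.

Extend it to $[0,1]^{2K}$ by taking the union of the retained sets over interior points $p'\ge p$. Given a boundary configuration, hold the designated null means at their boundary values and let all other means tend to infinity in the favourable direction. Monotone convergence shows that the extended rule has FWER at most $\alpha-Kb$ at that configuration. By the coupling in Section 2.2, it has strong control at this level.

Adding $\{k:P_k<b\}$ gives a rule in $\mathcal M^+(\alpha,b)$ with no smaller retention. Theorem 1(iv) completes the proof. ∎

## References

Dalal, S. R. and Mallows, C. L. (1992). Buying with exact confidence. *Annals of Applied Probability* 2, 752–765.

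Dobriban, E. (2020). Fast closed testing for exchangeable local tests. *Biometrika* 107, 761–768.

Dubey, P. and Huo, X. (2026). Optimal multiple testing under family-wise error control: elementary symmetric polynomials and a scalable algorithm. arXiv:2604.10986.

Heller, R., Krieger, A. and Rosset, S. (2023). Optimal multiple testing and design in clinical trials. *Biometrics* 79, 1908–1919.

Karmakar, R., Heller, R. and Rosset, S. (2025). The bottom-up approach for powerful testing with FWER control. arXiv:2511.13624.

Kojima, M., Sunami, H. and Takeda, K. (2026). Finite-boundary reduction and exact verification of strong familywise error in active-count-coupled multi-arm efficacy–toxicity monitoring. arXiv:2609.06886.

Lehmann, E. L., Romano, J. P. and Shaffer, J. P. (2005). On optimality of stepdown and stepup multiple test procedures. *Annals of Statistics* 33, 1084–1108.

Li, L. and Dong, Y. (2026). Minimax regret and monotone optimality in multiple testing. arXiv:2611.03155.

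Marcus, R., Peritz, E. and Gabriel, K. R. (1976). On closed testing procedures with special reference to ordered analysis of variance. *Biometrika* 63, 655–660.

Mulier, G., Chevret, S., Lin, R. and Biard, L. (2024). Bayesian optimal designs for multi-arm multi-stage phase II randomized clinical trials with multiple endpoints. *Statistics in Biopharmaceutical Research* 16.

Rom, D. M. (1990). A sequentially rejective test procedure based on a modified Bonferroni inequality. *Biometrika* 77, 663–665.

Rosset, S., Heller, R., Painsky, A. and Aharoni, E. (2022). Optimal and maximin procedures for multiple testing problems. *Journal of the Royal Statistical Society, Series B* 84, 1105–1128.

Zehetmayer, S., Koenig, F. and Posch, M. (2024). A general consonance principle for closure tests based on p-values. *Statistical Methods in Medical Research* 33.
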